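# Latent Sentiment Detection on Every Ferromagnetic Network: Weighted Voting Needs Only Logarithmically More Samples than MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary latent sentiment acts as an external field on a ferromagnetic Ising network of $n$ members, whose opinions are read through binary symmetric channels. We prove that no statistic of the readings has a squared correlation with the sentiment exceeding $O(\log n)$ times that of the best nonnegatively weighted sum. The constant is absolute: it does not depend on the graph, the couplings, the fields or the noise. Consequently, a weighted vote reaches any fixed error probability with $O(\log n)$ times as many independent snapshots as the maximum a posteriori (MAP) detector. Its error exponent per snapshot is within the same factor of the optimal exponent whenever the latter is at most one. More generally, the theorem applies to any spin and any set of spins in a finite zero-field ferromagnet. It thus extends the capacity criterion for reconstruction on trees to all graphs, at the cost of a logarithm.

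## I. Introduction

Opinions posted on a social network are noisy and correlated evidence about a sentiment shared by its members. Prabhu, Negi and Rodrigues [1] modeled this as the transmission of one bit, with an Ising model playing the part of the channel code. They bounded the error probability of the MAP detector from above, and evaluated the bound on the complete, star and chain networks. Their bound coincides with the Chernoff bound for a vote with equal weights. It therefore does not reveal how much more the MAP detector extracts through its nonlinear use of the network. Later work treats majority detection on particular graphs [2] and the detection of sparse fields [3].

We address the converse side of the problem, in the form of two questions.

1. On an arbitrary network, how much better than a weighted vote can any detector be?
2. Which feature of the network decides whether a faint sentiment can be detected?

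On trees, these questions belong to the theory of reconstruction. Evans, Kenyon, Peres and Schulman [4] bounded the performance of a weighted vote from below by an electrical capacity. Pemantle and Peres [5] showed that positive capacity is also necessary for reconstruction, in analogy with Lyons' theorem on percolation [6]. These arguments rely on recursions along the tree. Even on trees the conclusion is delicate, since for some asymmetric channels nonlinear detectors succeed where counting fails [7], [8].

We answer both questions on every ferromagnetic network, up to a logarithmic factor. The relevant feature is a capacity $\kappa$, computed from pairwise correlations alone. A weighted sum achieves squared correlation $\kappa$ with the sentiment, and no statistic achieves more than $O(\kappa\log n)$. We know of no earlier comparison on general graphs with a subpolynomial loss.

The proof bounds the available information by a connection probability for the double random current. This is in the spirit of the information-percolation bounds of [4], [9], [10], which use independent percolation. We estimate that probability by removing current clusters one at a time. The main difficulty is to show that removing part of a network cannot greatly increase its capacity. For this we rely on the correlation inequality of Ding, Song and Sun [11].

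Section II sets up the problem and the detectors. Section III states the results, and Section IV evaluates them on several networks. Section V lists what remains open. The proofs are in the Appendix.

## II. Latent Sentiment Detection Problem

### A. Model

The latent sentiment $t\in\{-1,+1\}$ is equiprobable. Given $t$, the opinions $\mathbf x\in\{-1,+1\}^n$ have law
$$
p(\mathbf x\mid t)\propto\exp\Big\{\sum_{i<j}J_{ij}x_ix_j+t\sum_i\gamma_ix_i\Big\},\qquad J_{ij}\ge0,\ \gamma_i\ge0. \tag{1}
$$
The readings $\mathbf y\in\{-1,+1\}^n$ are independent given $\mathbf x$, with $p(y_i\mid x_i)\propto e^{\varepsilon_ix_iy_i}$ and $\varepsilon_i\in[0,\infty]$. Member $i$ is hidden if $\varepsilon_i=0$ and is read exactly if $\varepsilon_i=\infty$.

The model of [1] is the *homogeneous* case. There $J_{ij}=2\theta A_{ij}$ for an adjacency matrix $A$, $\gamma_i=\gamma$ and $\varepsilon_i=\varepsilon$. We then write $\rho=\tanh\varepsilon$. Logarithms are natural, and $\mathbf e$ is the all-ones vector.

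### B. Relation to reconstruction

The triple $(t,\mathbf x,\mathbf y)$ is itself a ferromagnet with no external field, once $y_i$ is identified with $x_i$ when $\varepsilon_i=\infty$. Conversely, take any finite zero-field ferromagnet. Estimating one of its spins from a set of others is an instance of (1), with each $\varepsilon_i$ equal to $0$ or $\infty$. Our results therefore also concern reconstruction on arbitrary graphs.

### C. MAP detector and weighted vote

The MAP detector outputs the sign of $E[t\mid\mathbf y]$, and we denote its error probability by $P_e$. Two related measures of the information in the readings are
$$
\eta=E\big[E[t\mid\mathbf y]^2\big],\qquad
\mathcal B=\sum_{\mathbf y}\sqrt{p(\mathbf y\mid+1)\,p(\mathbf y\mid-1)}.
$$
Here $\eta$ is the largest squared correlation between $t$ and a function of $\mathbf y$, and $\mathcal B$ is the Bhattacharyya coefficient.

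A *weighted vote* outputs the sign of $\mathbf b^T\mathbf y-\tau$, for weights $\mathbf b\ge0$ and a threshold $\tau$. Put $\mathbf c=E[t\mathbf y]$ and $\mathbf R=E[\mathbf y\mathbf y^T]$. The *capacity* of the network, in the potential-theoretic sense, is
$$
\kappa=\max_{\mathbf b\ge0,\ \mathbf b\ne0}\frac{(\mathbf b^T\mathbf c)^2}{\mathbf b^T\mathbf R\mathbf b}. \tag{2}
$$
Let $\chi$ be the largest eigenvalue of $\mathbf R$, so that $1\le\chi\le n$. Set
$$
L=2^{17}(1+\log\chi).
$$
We have not tried to optimize the constant.

## III. Analysis of Sentiment Detection

### A. Two-sided bound on $P_e$

**Theorem 1.** *For every network of the form (1),*
$$
\kappa\le\eta\le1-\mathcal B^2\le L\kappa. \tag{3}
$$
*Moreover, there is a weighted vote whose error probability $P_v$ satisfies*
$$
\tfrac13\sqrt\kappa\le1-2P_v\le1-2P_e\le\sqrt{L\kappa}. \tag{4}
$$

*Proof:* See Appendix D and E.

The central step is the following approximate form of Rayleigh's monotonicity law. It does not follow directly from Griffiths' inequalities, because weakening a tie lowers both the numerator and the denominator in (2).

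**Theorem 2.** *Suppose that any of the parameters $J_{ij}$, $\gamma_i$ and finite $\varepsilon_i$ are lowered to other nonnegative values. Then the new capacity is at most $2^{17}\kappa$.*

*Proof:* See Appendix C.

### B. Computation of the bound

The entries of $\mathbf c$ and $\mathbf R$ are pair correlations of a zero-field ferromagnet. They can be approximated to any relative accuracy in randomized polynomial time [12]. All terms in (2) are nonnegative, so this gives the same order of relative accuracy for $\kappa$. Given $\mathbf c$ and $\mathbf R$, the optimal weights maximize the concave function $2\mathbf b^T\mathbf c-\mathbf b^T\mathbf R\mathbf b$ over $\mathbf b\ge0$.

Dropping the sign constraint gives $\kappa\le\mathbf c^T\mathbf R^{-1}\mathbf c\le\eta$. Hence (3) also has the closed form
$$
\mathbf c^T\mathbf R^{-1}\mathbf c\le\eta\le L\,\mathbf c^T\mathbf R^{-1}\mathbf c. \tag{5}
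$$

In contrast, the MAP detector compares partition functions with fields $\varepsilon_iy_i\pm\gamma_i$, which can have mixed signs. Approximating such partition functions is #BIS-hard in general [13]. The algorithm of [14] for #BIS takes time $\exp(\widetilde O(n^{1/3}))$.

### C. Error exponent

Suppose that $N$ snapshots of $\mathbf y$ are available, independent given $t$. By Chernoff's theorem and the symmetry of the model, the MAP error decays with exponent $\alpha=-\log\mathcal B$ per snapshot. A vote that adds $\mathbf b^T\mathbf y$ over the snapshots has error at most $(Ee^{-t\mathbf b^T\mathbf y})^N$. Accordingly, define
$$
\alpha_v=\sup_{\mathbf b\ge0}\big\{-\log Ee^{-t\mathbf b^T\mathbf y}\big\}.
$$
Restricting to equal weights gives the bound of [1].

**Corollary 3.** *For every network of the form (1), the following hold.*

*(a) If the MAP detector has error at most $1/4$ with $N$ snapshots, then a weighted vote has error at most $\delta$ with $\lceil12LN\log(1/\delta)\rceil$ snapshots, for every $\delta\in(0,1)$.*

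*(b) $\min(\alpha,1)/(4L)\le\alpha_v\le\alpha$.*

*Proof:* See Appendix E.

Both exponents add over disconnected communities. Thus $\alpha\le4L\alpha_v$ also holds for a network made of any number of communities, each with exponent at most one. In that case $L$ may be taken as its largest value over the communities.

## IV. Results for Different Networks

*Symmetric networks.* Consider the homogeneous model on a vertex-transitive graph, such as the complete network or the closed chain. Let $m=E[tx_1]$. Then $\mathbf c=\rho m\mathbf e$, and $\mathbf e$ is a leading eigenvector of $\mathbf R$. Equal weights are optimal in (2), and
$$
\kappa=\frac{n\rho^2m^2}{\chi},\qquad
\chi=1-\rho^2+\frac{\rho^2}{n}E[(\mathbf e^T\mathbf x)^2].
$$
At every temperature, knowing which members are linked therefore saves at most a factor $O(\log n)$ in the number of snapshots needed for a fixed error.

For comparison, the sum of squared correlations, which bounds the information on trees in [4], equals $\chi\kappa$ here. The factor $\chi$ can be of order $n$, and Theorem 1 replaces it by $O(1+\log\chi)$.

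*Faint sentiment.* For the homogeneous model on any graph, let $\mathbf C=E[\mathbf x\mathbf x^T]$ at $\gamma=0$. As $\gamma\to0$, the ratio $\eta/\gamma^2$ tends to the Fisher information of $\mathbf y$ about the field. By (5), this information lies between
$$
\rho^2\,\mathbf e^T\mathbf C\big(\rho^2\mathbf C+(1-\rho^2)\mathbf I\big)^{-1}\mathbf C\mathbf e
$$
and $L$ times that quantity, with $L$ evaluated at $\gamma=0$.

*Unequal members.* The weights cannot be dispensed with. Let $n=k^2$ and $\rho^2=1/k$. Suppose that $k$ members form a group whose couplings tend to infinity, while all the others are isolated. To leading order as $\gamma\to0$, the sum over the group has squared correlation
$$
\gamma^2k^3/(2k-1)\ge\gamma^2n/2
$$
with $t$. The sum over all members has squared correlation at most $4\gamma^2\sqrt n$. Knowing the network can thus be worth a polynomial factor. By Theorem 1, all but a logarithmic part of this gain comes from choosing the weights.

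*Lattices and sparse graphs.* Let $t$ be a spin of a finite zero-field ferromagnet, and observe any set of spins within distance $r$ of it. Then $L=O(\log r)$ on subgraphs of $\mathbb Z^d$ with $d$ fixed, and $L=O(r)$ on graphs of bounded degree. Optimal and linear reconstruction therefore have the same power-law decay exponents in the first case, and the same exponential decay rates in the second.

## V. Conclusion

On every ferromagnetic network, pairwise correlations determine the information $\eta$ about the latent sentiment up to a logarithmic factor, and a weighted sum attains the resulting estimate.

Two questions remain. We do not know whether the logarithm in (3) can be removed. We have also not shown that $\alpha_v$ is comparable to $\alpha$ on a general connected network when $\alpha$ is large, that is, when a single snapshot is already very reliable.

## Appendix

### A. Notation and known tools

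By Section II-B, we may work with a finite set $V$, finite couplings $J_{uv}\ge0$ on unordered pairs, and the law
$$
\mu(\sigma)\propto\exp\Big\{\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v\Big\}.
$$
The sentiment is the spin at a vertex $g$, and the readings are the spins on a set $S\not\ni g$. We write $\langle\cdot\rangle$ for expectation and $\sigma_A=\prod_{u\in A}\sigma_u$.

The matrix $\Sigma_{uv}=\langle\sigma_u\sigma_v\rangle$ is positive definite. Put $c=\Sigma\delta_g$, where $\delta_g$ is the unit vector at $g$. We omit transposes in bilinear forms. Inequalities between vectors or matrices are entrywise.

For $T\subseteq V$, *the model on $T$* retains only the spins and couplings inside $T$. Its correlation matrix, extended by zeros, is denoted $\Sigma^T$.

We use four known facts.

**(F1) Classical inequalities** [15], [16]. By Griffiths' inequalities, each $\langle\sigma_A\rangle$ is nonnegative and nondecreasing in every coupling. In particular, $0\le\Sigma^T\le\Sigma$. By the FKG inequality, increasing functions are nonnegatively correlated. Lebowitz's inequality states that
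$$
\langle\sigma_i\sigma_j\sigma_k\sigma_l\rangle\le\Sigma_{ij}\Sigma_{kl}+\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}.
$$

**(F2) The Ding–Song–Sun inequality** [11, Corollary 1.3]. If an arbitrary real external field $h$ is added, then
$$
\langle\sigma_u\sigma_v\rangle_h-\langle\sigma_u\rangle_h\langle\sigma_v\rangle_h\le\Sigma_{uv}.
$$
Take $h=sz$ with $z\in\mathbb R^V$, and let $\dot\Sigma=\partial\Sigma/\partial J_{uv}$. Since $z\dot\Sigma z=\operatorname{Cov}((z\cdot\sigma)^2,\sigma_u\sigma_v)$, the left side equals
$$
\Sigma_{uv}+s^2\big[\tfrac12z\dot\Sigma z-(\Sigma z)_u(\Sigma z)_v\big]+O(s^4).
$$
Therefore
$$
z\dot\Sigma z\le2(\Sigma z)_u(\Sigma z)_v\qquad\text{for all }z\in\mathbb R^V. \tag{6}
$$
It is essential that $z$ may have mixed signs.

**(F3) Random currents and switching** [17], [18]. A current $\omega$ assigns a nonnegative integer to each pair. Its weight is $w(\omega)=\prod J_{uv}^{\omega_{uv}}/\omega_{uv}!$, and its sources $\partial\omega$ are its vertices of odd degree. With $Z=\sum_{\partial\omega=\emptyset}w(\omega)$, define
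$$
[F]_{A,A'}=Z^{-2}\sum_{\partial\omega=A,\ \partial\omega'=A'}w(\omega)w(\omega')F(\omega+\omega').
$$
Then $[1]_{A,A'}=\langle\sigma_A\rangle\langle\sigma_{A'}\rangle$. The case $A=A'=\emptyset$ defines a probability measure $\mathbb P$, the double random current, with expectation $\mathbb E$.

Write $u\leftrightarrow v$ if $u$ and $v$ are connected by pairs on which $\omega+\omega'>0$. As a source set, $uv$ means $\{u\}\triangle\{v\}$. The switching lemma states that
$$
[F\,1_{u\leftrightarrow v}]_{A,A'}=[F\,1_{u\leftrightarrow v}]_{A\triangle uv,\ A'\triangle uv}.
$$
In particular, $\mathbb P(u\leftrightarrow v)=\Sigma_{uv}^2$.

**(F4) Conditioning on a cluster** [18]. Let $T_i=\{v:v\not\leftrightarrow i\}$. Both currents vanish on pairs joining $T_i$ to its complement, so their weights factorize. For $A,A'\subseteq T$,
$$
[1_{T_i=T}]_{A,A'}=\mathbb P(T_i=T)\,\langle\sigma_A\rangle_T\langle\sigma_{A'}\rangle_T.
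$$
Under $\mathbb P$, given $T_i=T$, the currents inside $T$ form the double random current of the model on $T$.

We need two consequences of (F3) and (F4). First,
$$
\Sigma_{uv}-\mathbb E\,\Sigma^{T_i}_{uv}=[1_{i\leftrightarrow v}]_{uv,\emptyset}=\Sigma_{ui}\Sigma_{iv}. \tag{7}
$$
The second is [19, Proposition A.3], whose short proof we include:
$$
\begin{aligned}
[1_{j\leftrightarrow k}1_{l\leftrightarrow k}]_{uk,\emptyset}
&=[1_{l\leftrightarrow j}]_{uj,jk}
=\Sigma_{uj}\Sigma_{jk}-\mathbb E\big[\Sigma^{T_l}_{uj}\Sigma^{T_l}_{jk}\big]\\
&\le\Sigma_{ul}\Sigma_{lj}\Sigma_{jk}+\Sigma_{uj}\Sigma_{jl}\Sigma_{lk}.
\end{aligned} \tag{8}
$$
The last step uses (7) and the inequality $xy-x'y'\le(x-x')y+x(y-y')$ for $x'\le x$, $y'\le y$.

### B. Capacities

For a vector $a\ge0$ and a set $W\subseteq V$, define
$$
\kappa_a(W)=\max\{2a\Sigma b-b\Sigma b:\ b\ge0,\ \operatorname{supp}b\subseteq W\}.
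$$
Optimizing the scale of $b$ shows that, for nonempty $W$, this is the maximum of $(a\Sigma b)^2/b\Sigma b$ over nonzero such $b$. We abbreviate $\kappa_{\delta_g}(W)$ to $\kappa(W)$, so that (2) is $\kappa(S)$.

The maximizer $b$ is unique, and we call it the *equilibrium of $a$ on $W$*. The first-order conditions give
$$
\Sigma b\ge\Sigma a\ \text{ on }W,\qquad
\Sigma b=\Sigma a\ \text{ on }\operatorname{supp}b,\qquad
\kappa_a(W)=a\Sigma b=b\Sigma b. \tag{9}
$$
Since $2z\Sigma b-b\Sigma b\le z\Sigma z$ for every $z$, we also have
$$
\Sigma z\ge\Sigma a\text{ on }W\quad\Longrightarrow\quad\kappa_a(W)\le z\Sigma z. \tag{10}
$$
In particular, $\kappa_a(W)\le a\Sigma a$ and $\kappa(W)\le1$.

By the ratio formula, $\sqrt{\kappa_a(W)}$ is positively homogeneous and subadditive in $a$. Since $\Sigma\ge0$, splitting $b$ into two parts shows that $\kappa_a(W)$ is subadditive in $W$.

**Lemma 4 (weak domination).** *If $b$ is the equilibrium of $a$ on some set, then $\Sigma b\le2\Sigma a$ on all of $V$.*

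*Proof.* On the support of $b$ we have $(\Sigma a)_j=(\Sigma b)_j\ge b_j>0$. Fix $k\in V$. Define a positive measure and a random variable by
$$
\mathcal M[F]=\sum_ua_u[F]_{uk,\emptyset},\qquad
X=\sum_{j\in\operatorname{supp}b}\frac{b_j}{(\Sigma a)_j}1_{j\leftrightarrow k}.
$$
Then $\mathcal M[1]=(\Sigma a)_k$, and (7) gives $\mathcal M[X]=(\Sigma b)_k$. By (8) and (9),
$$
\mathcal M[X^2]\le2\sum_{l\in\operatorname{supp}b}\frac{(\Sigma b)_l}{(\Sigma a)_l}\,b_l\Sigma_{lk}=2\mathcal M[X].
$$
The Cauchy–Schwarz inequality now gives $\mathcal M[X]\le2\mathcal M[1]$. ∎

**Lemma 5 (deletion).** *For all $a,a'\ge0$ and $W\subseteq V$,*
$$
a\big(\Sigma-\Sigma^{V\setminus W}\big)a'\le2\sqrt{\kappa_a(W)\,\kappa_{a'}(W)}.
$$

*Proof.* Put $\Delta=\Sigma-\Sigma^{V\setminus W}\ge0$. We first show that
$$
a\Delta a\le\kappa_a(W). \tag{11}
$$
For any fixed vector $\varphi$, applying (6) with $z=\Sigma^{-1}\varphi$ gives
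$$
\frac{\partial}{\partial J_{uv}}\,\varphi\Sigma^{-1}\varphi=-z\dot\Sigma z\ge-2\varphi_u\varphi_v. \tag{12}
$$

Let $b$ be the equilibrium of $a$ on $W$. Fix $\varphi=\Sigma(a-b)$ and let $F=\{\varphi>0\}$. By (9), we have $F\subseteq V\setminus W$ and $b\cdot\varphi=0$.

Lower to zero all couplings between $F$ and its complement. These pairs have $\varphi_u\varphi_v\le0$, so by (12) the form $\varphi\Sigma^{-1}\varphi$ does not increase. The final correlation matrix is block diagonal. Keeping only its $F$ block gives
$$
\varphi_F(\Sigma^F)^{-1}\varphi_F\le\varphi\Sigma^{-1}\varphi=a\cdot\varphi,
$$
where the inverse on the left is taken on $F$. Also $a_F\cdot\varphi_F\ge a\cdot\varphi$. Hence
$$
a\Sigma^{V\setminus W}a\ \ge\ a\Sigma^Fa\ \ge\ 2a_F\cdot\varphi_F-\varphi_F(\Sigma^F)^{-1}\varphi_F\ \ge\ a\cdot\varphi=a\Sigma a-\kappa_a(W).
$$
This proves (11).

Now apply (11) to $sa+a'/s$, where $s>0$. Since $\Delta\ge0$,
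$$
2a\Delta a'\le\Big(s\sqrt{\kappa_a(W)}+s^{-1}\sqrt{\kappa_{a'}(W)}\Big)^2.
$$
Taking the infimum over $s$ proves the lemma. ∎

**Lemma 6 (cutsets).** *If every path of positive couplings from $g$ to $S$ meets $\Lambda$, then $\kappa(S)\le4\kappa(\Lambda)$.*

*Proof.* Let $b$ be the equilibrium of $\delta_g$ on $S$. The hypothesis gives $\delta_g\Sigma^{V\setminus\Lambda}b=0$. Also $\kappa_b(\Lambda)\le b\Sigma b=\kappa(S)$. By Lemma 5,
$$
\kappa(S)=\delta_g\Sigma b\le2\sqrt{\kappa(\Lambda)\kappa(S)}.\qquad∎
$$

### C. Proof of Theorem 2

Let $0\le J'\le J$, and use primes for quantities computed with $J'$. We prove that $\kappa'(S)\le2^{17}\kappa(S)$ for every $S\subseteq V$.

Fix $D<\infty$. Let $K$ be the least constant such that $\kappa'(S)\le K\kappa(S)$ for all finite $V$, all $g$ and $S$, and all $0\le J'\le J$ with $\sum(J_{uv}-J'_{uv})\le D$.

For such couplings $\mu'\ge e^{-2D}\mu$, so $b\Sigma'b\ge e^{-2D}b\Sigma b$. Since also $c'\le c$, the ratio formula gives $K\le e^{2D}<\infty$. It therefore suffices to prove, in each such instance, that
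$$
\kappa'(S)\le\big(2^{16}+K/2\big)\kappa(S). \tag{13}
$$
Indeed, (13) forces $K\le2^{17}$, whatever the value of $D$.

**Step 1: Localizing the changed couplings.** Consider all couplings between $J'$ and $J$ for which the capacity of $S$ is at most its value at $J$. They form a compact set. Replace $J$ by an element of this set whose couplings have the least sum. It is enough to prove (13) after this replacement.

Write $\kappa=\kappa(S)$, let $b$ be the equilibrium of $\delta_g$ on $S$, and put
$$
W=\{u:(\Sigma b)_u\ge c_u\}\supseteq S.
$$
We claim that $J$ and $J'$ differ only on pairs contained in $W$.

Suppose instead that $J_{uv}>J'_{uv}$ and $(\Sigma b)_u<c_u$. The equilibrium depends continuously on the couplings, so the second inequality persists when $J_{uv}$ is changed slightly. At each such value of $J_{uv}$, put
$$
\lambda=(\Sigma b)_u/c_u\in[0,1),\qquad z=\lambda\delta_g-b.
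$$
Then $(\Sigma z)_u=0$, so (6) gives $z\dot\Sigma z\le0$. Since $\dot\Sigma_{gg}=0$ and $\dot c\ge0$, it follows that
$$
b\dot\Sigma b\le2\lambda\,b\cdot\dot c\le2b\cdot\dot c.
$$
By the envelope theorem,
$$
\partial\kappa(S)/\partial J_{uv}=2b\cdot\dot c-b\dot\Sigma b\ge0.
$$
Thus $J_{uv}$ can be lowered slightly without raising the capacity. This contradicts minimality and proves the claim.

**Step 2: Constructing a cutset.** Put $\psi=2^{-11}$. If $\kappa\ge\psi$, then $\kappa'(S)\le1\le2^{11}\kappa$ and (13) holds. So assume $\kappa<\psi$.

The vector $f=\Sigma b-\psi c$ satisfies $f_g=\kappa-\psi<0$, and $f\ge0$ on $W$. Consider a pair with $J_{uv}>0$ and $f_u<0<f_v$. Since $u\notin W$, Step 1 gives $J'_{uv}=J_{uv}$. In both models, replace this edge by a path $u,o,v$ through a new vertex $o$, with
$$
\tanh J_{uo}\,\tanh J_{ov}=\tanh J_{uv}.
$$
This leaves the joint law of all the other spins unchanged.

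The value $f_o=\langle\sigma_o(b\cdot\sigma-\psi\sigma_g)\rangle$ depends continuously on the choice of the two couplings. It tends to $f_u$ as $J_{uo}\to\infty$, and to $f_v$ as $J_{ov}\to\infty$. We can therefore choose finite couplings with $f_o=0$.

Subdivide every such edge in this way, and keep the name $V$ for the enlarged vertex set. No edge now joins a negative value of $f$ to a positive one. Hence, in both models, every path from $g$ to $S$ meets
$$
\Lambda=\{u:(\Sigma b)_u=\psi c_u\}.
$$
The two models still differ by at most $D$ in total, and only inside $W$. In particular,
$$
\Sigma'\ge\Sigma^{V\setminus W}. \tag{14}
$$

**Step 3: Splitting the cutset.** Let $a$ be the equilibrium of $\delta_g$ on $\Lambda$ in the unprimed model. Lemma 4 gives $\Sigma a\le2c$, and therefore
$$
a\Sigma a=a\cdot c=\psi^{-1}a\Sigma b\le2\kappa/\psi.
$$
Define
$$
\Lambda_1=\{u\in\Lambda:(\Sigma'a)_u\ge c_u/2\},\qquad\Lambda_2=\Lambda\setminus\Lambda_1.
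$$
On $\Lambda_1$ we have $\Sigma'(2a)\ge c\ge c'$. By (10) in the primed model,
$$
\kappa'(\Lambda_1)\le4a\Sigma'a\le8\kappa/\psi. \tag{15}
$$

We next show that $\Lambda_2$ has small capacity in the unprimed model. Let $d$ be the equilibrium of $\delta_g$ on $\Lambda_2$ in that model, and put $\kappa_2=\kappa(\Lambda_2)=d\cdot c$. By (9) and (14), we have $(\Sigma-\Sigma^{V\setminus W})a\ge c/2$ on $\Lambda_2$. Lemma 5 then gives
$$
\kappa_2/2\le2\sqrt{\kappa_a(W)\,\kappa_d(W)}. \tag{16}
$$

On $W$ we have $\Sigma a\le2c\le\Sigma(2b)$, so (10) gives $\kappa_a(W)\le4\kappa$. To bound the other factor, let $\beta$ be the equilibrium of $d$ on $W$. By Lemma 4, $\Sigma d\le2c$ and $\Sigma\beta\le2\Sigma d$. Hence
$$
\kappa_d(W)=\beta\Sigma d\le2\beta\cdot c\le2\beta\Sigma b\le4d\Sigma b=4\psi\kappa_2.
$$
Here we used that $\beta$ is supported on $W$ and $d$ on $\Lambda$. Substituting both bounds into (16) yields
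$$
\kappa_2\le256\,\psi\kappa=\kappa/8.
$$

By the definition of $K$, it follows that $\kappa'(\Lambda_2)\le K\kappa/8$. Lemma 6 in the primed model, subadditivity and (15) now give
$$
\kappa'(S)\le4\kappa'(\Lambda_1)+4\kappa'(\Lambda_2)\le\big(32/\psi+K/2\big)\kappa.
$$
This is (13). ∎

### D. Proof of (3)

The inequality $\kappa\le\eta$ holds because $E[t\mid\mathbf y]$ maximizes the correlation with $t$. By Jensen's inequality,
$$
\mathcal B=E\sqrt{1-E[t\mid\mathbf y]^2}\le\sqrt{1-\eta}.
$$
The remaining inequality follows from the next two lemmas.

**Lemma 7.** $1-\mathcal B^2\le\mathbb P(g\leftrightarrow S)$.

*Proof.* Let $p_\pm$ be the law of the spins on $S$ given $\sigma_g=\pm1$. Expanding indicator functions into products of spins gives
$$
p_+(y)p_-(y)=4^{-|S|}\sum_{A,A'\subseteq S\cup\{g\}}(-1)^{1\{g\in A'\}}\,y_{A\cap S}\,y_{A'\cap S}\,[1]_{A,A'}.
$$

Order $S$, and consider the event that $j$ is the first vertex of $S$ connected to $g$. On this event, switching matches the terms $(A,A')$ and $(A\triangle gj,A'\triangle gj)$. Their coefficients are opposite, so they cancel.

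Only the event $g\not\leftrightarrow S$ remains. Each cluster contains an even number of sources of each current, so on this event $g\notin A\cup A'$. By (F4),
$$
p_+(y)p_-(y)=\mathbb E\big[1_{g\not\leftrightarrow S}\ p_{T_g}(y)^2\big],
$$
where $p_T$ is the law of the spins on $S$ in the model on $T$.

Put $q=\mathbb P(g\not\leftrightarrow S)$, which is positive. The Cauchy–Schwarz inequality gives
$$
\sqrt{p_+(y)p_-(y)}\ge q^{-1/2}\,\mathbb E\big[1_{g\not\leftrightarrow S}\ p_{T_g}(y)\big].
$$
Summing over $y$ yields $\mathcal B\ge\sqrt q$. ∎

**Lemma 8.** $\mathbb P(g\leftrightarrow S)\le2^{17}\kappa\,(1+\log\chi)$, *where $\kappa=\kappa(S)$.*

*Proof.* For $T\subseteq V$, let $\pi(T)$ be the probability that $g\leftrightarrow S\cap T$ in the double random current on $T$. Set $\pi(T)=0$ if $g\notin T$. Put
$$
U(T)=\sum_{j\in S}(\Sigma^T_{gj})^2.
$$
The union bound gives $\pi(T)\le U(T)$. Taking $\mathbf b=\mathbf c$ in (2) gives $U(V)\le\chi\kappa$. We may therefore assume $\kappa>0$.

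Let $\bar\kappa=2^{17}\kappa$, and define the increasing concave function
$$
\Psi(u)=\int_0^u\min(1,\bar\kappa/s)\,ds.
$$
We prove $\pi(T)\le\Psi(U(T))$ by induction on $|T|$. This is clear if $U(T)=0$.

Otherwise $g\in T$. For the rest of the induction step, all correlations and currents refer to the model on $T$, and we write $U=U(T)$. For $i\in S\cap T$, put
$$
s_i=\sum_{j\in S\cap T}\Sigma_{ij}c_j\ \ge c_i.
$$
The model on $T$ arises by lowering couplings to zero. By Appendix C, the capacity of $S\cap T$ in this model is at most $\bar\kappa$. Testing the ratio formula with the weights $c_i$ gives
$$
\sum_{i\in S\cap T}c_is_i\ge U^2/\bar\kappa.
$$
Since $\sum_{i\in S\cap T}c_i^2=U$, some $i\in S\cap T$ with $c_i>0$ satisfies
$$
s_i/c_i\ge\max(1,U/\bar\kappa)=1/\Psi'(U).
$$

Remove the cluster of this vertex. For $0\le x'\le x$ we have $x^2-x'^2\ge x(x-x')$. Combining this with (7) gives
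$$
U-\mathbb E\,U(T_i)\ge\sum_{j\in S\cap T}c_j\,c_i\Sigma_{ij}=c_is_i\ge c_i^2/\Psi'(U).
$$
The cluster contains $g$ with probability $c_i^2$. By (F4), the induction hypothesis and concavity,
$$
\pi(T)=c_i^2+\mathbb E\,\pi(T_i)
\le c_i^2+\Psi(U)-\Psi'(U)\big(U-\mathbb E\,U(T_i)\big)
\le\Psi(U).
$$
This completes the induction. Finally,
$$
\pi(V)\le\Psi(\chi\kappa)\le\Psi(\chi\bar\kappa)=\bar\kappa(1+\log\chi).\qquad∎
$$

### E. Proof of (4) and Corollary 3

The upper bound in (4) follows from $1-2P_e=E|E[t\mid\mathbf y]|\le\sqrt\eta$. If $\kappa=0$, then (3) gives $\mathcal B=1$ and all the claims are immediate. So assume $\kappa>0$.

Let $\mathbf b$ be the equilibrium of $\delta_g$ on $S$, and put $Y=\mathbf b^T\mathbf y$. By (9), $E[tY]=EY^2=\kappa$.

*The vote in (4).* Let $\ell=\sqrt{3\kappa}$, and let $\phi(s)$ be $s$ clipped to $[-\ell,\ell]$. The function $\phi(s)-s+s^3/(3\ell^2)$ is nondecreasing. The FKG inequality and Lebowitz's bound $E[tY^3]\le3\kappa^2$ therefore give
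$$
E[t\phi(Y)]\ge\kappa-\frac{3\kappa^2}{3\ell^2}=\frac{2\kappa}{3}.
$$
Averaging $\operatorname{sign}(Y-\tau)$ over $\tau$ uniform on $[-\ell,\ell]$ gives $\phi(Y)/\ell$. Hence some fixed threshold achieves
$$
1-2P_v\ge\frac{2\kappa}{3\ell}\ge\frac{\sqrt\kappa}{3}.
$$

*The Chernoff bound.* By (F2) and $\mathbf b\ge0$, the second derivative of $s\mapsto\log Ee^{sY}$ is at most $\kappa$. Since $Y$ is symmetric, $E\cosh Y\le e^{\kappa/2}$. Griffiths' inequality gives $E[t\sinh Y]\ge E[tY]=\kappa$. As $\kappa\le1$,
$$
Ee^{-tY}\le e^{\kappa/2}-\kappa\le1-(2-\sqrt e)\kappa\le e^{-\kappa/3}. \tag{17}
$$

*Part (a).* For $N$ snapshots the Bhattacharyya coefficient is $\mathcal B^N$. As in the single-snapshot case, $1-2P_e\le\sqrt{1-\mathcal B^{2N}}$. An error of at most $1/4$ therefore implies
$$
\tfrac14\le1-\mathcal B^{2N}\le N(1-\mathcal B^2)\le NL\kappa.
$$
By (17), the vote on $N'$ snapshots has error at most $\exp\{-N'/(12LN)\}$.

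*Part (b).* For any weights, the arithmetic–geometric mean inequality gives $Ee^{-t\mathbf b^T\mathbf y}\ge\mathcal B$. Thus $\alpha_v\le\alpha$. By (3) and (17),
$$
\tfrac34\min(\alpha,1)\le1-e^{-2\alpha}\le L\kappa\le3L\alpha_v.\qquad∎
$$
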